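# Local Exponential Stabilization of a Shockwave from Boundary Measurements Alone: *Sharp Criterion and Echo Feedback*

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a steady shock can be stabilized without being measured. We consider small piecewise Lipschitz perturbations of a noncharacteristic Lax shock, satisfying Majda's condition, of a strictly hyperbolic $n\times n$ system of balance laws on an interval. Finite-gain feedback from the boundary values can produce every exponential decay rate if and only if the jump of the source term across the shock is not a multiple of the jump of the state. A finite-dimensional linear controller then suffices, and measurement noise of small size $\nu$ leaves an error $O(\nu)$. Without a source term, as in the homogeneous Aw–Rascle–Zhang (ARZ) traffic model, no controller using only boundary measurements makes the shock asymptotically stable. Nevertheless, under an algebraic condition that this model satisfies, an explicit controller that times the echoes of small pulses drives the shock from any interior position to its target at any prescribed rate. Its error under noise is $O(\sqrt\nu)$. This order is optimal, and the algebraic condition is necessary for it.

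## I. INTRODUCTION

The ARZ model [1], [2] describes the density $\rho$ and velocity $v$ of traffic by

$$
\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_tz+\partial_x(zv)=\frac{\rho\,(V(\rho)-v)}{\tau},\tag{1}
$$

where $z=\rho(v+p(\rho))$, $p$ is the traffic pressure, $V$ the equilibrium speed and $\tau$ the relaxation time. The homogeneous model corresponds to $\tau=\infty$. The tail of a standing jam is a steady shock of (1). Like hydraulic jumps and transonic shocks in nozzles, it is a discontinuous equilibrium of a system

$$
\partial_tu+\partial_xf(u)=g(x,u),\qquad x\in[0,L],\quad u\in\mathbb R^n.\tag{2}
$$

Bastin, Coron, Hayat and Shang stabilized such equilibria by a Lyapunov method for the Burgers equation [3] and the Saint-Venant equations [4]. The ARZ model was treated by Zhang, Luan and Zhan [5]. Cao, Diagne, Shang and Yu [6], whose work is our starting point, obtained an arbitrary decay rate in $H^2$ for the homogeneous model with three static controls. Scalar shocks were stabilized by backstepping in [7] and among entropy solutions in [8]. Recently, [9] stabilized the linearization of a sedimentation front with source terms.

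To our knowledge, all existing designs use information from the interior of the domain. The law in [6] reads the shock position and the states on both sides of it, and the law in [9] reads the whole state. Boundary observers such as [10] concern flows without a shock. Since fixed detectors cannot follow a moving front, it matters whether measurements at $x=0$ and $x=L$ suffice.

The answer comes from the jump condition. Displacing the shock by $\xi$ creates a flux mismatch $\xi[g]$ to first order. Motion of the front absorbs only the part of this mismatch that is parallel to $[u]$. The rest is radiated to the boundary, where it reveals the displacement. For small perturbations of noncharacteristic Lax shocks of strictly hyperbolic systems, under Majda's condition, we prove three results.

Firstly, if $[g]\notin\mathbb R[u]$, a finite-dimensional linear controller with boundary measurements gives any decay rate. The source term and the length $L$ need not be small. For a jam of (1) satisfying this condition, one actuator and one sensor at the outlet are enough.

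Secondly, if $[g]=\kappa[u]$, no finite-gain controller gives a rate above $-\kappa$. Any other controller that does so has an error of order at least $\sqrt\nu$ under noise of size $\nu$. If $g=0$, asymptotic stabilization is impossible, so the interior measurements in [6] cannot simply be removed.

Thirdly, if $g=0$, the shock can still be located and placed by active probing, with the optimal error $O(\sqrt\nu)$. This error is attainable exactly when the shock is not *transparent*, an algebraic property defined below.

Several tools are borrowed. The term $\xi[g]$ is familiar from the stability theory of discontinuous profiles, see [11]. The corrector in Lemma 3 comes from the damping estimates of [12] and, in the supremum norm, [13]. Finite-dimensional compensation of stabilizable and detectable linear systems is classical [14], as are sidewise estimates [15]. Exciting a system in order to observe it is an idea used by Coron [16] for ordinary differential equations.

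Section II states the problem and the theorems, and Section III proves well-posedness. Sections IV–VI prove the three results. Section VII applies them to traffic, channels and nozzles, and Section VIII concludes.

## II. PROBLEM STATEMENT

Let $f$ and $g$ be smooth. A steady shock consists of a point $x_s^*\in(0,L)$ and smooth steady solutions $u_-^*$ on $[0,x_s^*]$ and $u_+^*$ on $[x_s^*,L]$, with $f(u_-^*)=f(u_+^*)$ at $x_s^*$. We write $[u]$ and $[g]$ for the jumps, right minus left, of $u^*$ and $g(x,u^*)$. We always assume the following.

- **(H1)** The matrices $A^\pm(x)=Df(u_\pm^*(x))$ have real nonzero eigenvalues $\lambda_1^\pm<\dots<\lambda_n^\pm$, with smooth eigenvectors $r_i^\pm$.
- **(H2)** (Lax $k$-shock.) $A^-$ has $k-1$ negative eigenvalues and $A^+$ has $k$.
- **(H3)** (Majda's condition [17].) At $x_s^*$, the vectors $r_1^-,\dots,r_{k-1}^-,[u],r_{k+1}^+,\dots,r_n^+$ form a basis.

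Extend $u_\pm^*$ slightly beyond $x_s^*$ as steady solutions. For a solution with one shock at $x_s(t)=x_s^*+\xi(t)$, put

$$
\ell^-=x_s,\quad \ell^+=x_s-L,\quad x^-=y\ell^-,\quad x^+=L+y\ell^+,\qquad y\in[0,1],
$$

and define $W=(W^-,W^+)\in\mathbb R^{2n}$ by

$$
u(t,x^\pm)=u_\pm^*(x^\pm)+\sum_{i=1}^nW_i^\pm(t,y)\,r_i^\pm(x^\pm).\tag{3}
$$

Thus $y=0$ represents both ends of the interval and $y=1$ the shock. The $n+1$ *incident* components $a=(W_k^-,\dots,W_n^-,W_1^+,\dots,W_k^+)$ travel towards the shock. The remaining $n-1$ *scattered* components $b$ travel away from it. The input and output are

$$
U(t)=a(t,0),\qquad Y(t)=b(t,0).\tag{4}
$$

Knowing $(U,Y)$ is the same as knowing $u(t,0)$ and $u(t,L)$.

Set $\|W\|_0=\sup|W|$ and $\|W\|_1=\|W\|_0+\|W_y\|_0$. For the state $X=(W,\xi)$, set $\|X\|_j=\|W\|_j+|\xi|$. All suprema are essential suprema.

An initial state is *admissible* if $W$ is Lipschitz and the two traces at the shock satisfy the Rankine–Hugoniot relation for some speed. Solutions are Lipschitz in $(t,y)$ on bounded time intervals, with $X$ in a fixed small $\|\cdot\|_0$-neighborhood of $0$. When $g=0$, the states $u_\pm^*$ are constant and $\xi$ need not be small.

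**Definition 1.** A *boundary controller* is any causal rule that determines $U(t)$ from $U(0)$ and the signal $Y+e$ on $[0,t]$. Here $e$ is a measurable noise.

The controller *achieves $(\delta,C,\gamma;\beta)$ at noise level $\nu$* if, whenever $|e|\le\nu$ and $X(0)$ is admissible with $\|X(0)\|_1\le\delta$, the closed loop has a global solution, unique on every bounded time interval, and

$$
\|X(t)\|_1\le Ce^{-\gamma t}\|X(0)\|_1+\beta,\qquad t\ge0.\tag{5}
$$

It has *finite gain* if for each $T$ there is $C_T$ such that $|U(t)|\le C_T\big(|U(0)|+\sup_{[0,t]}|Y+e|\big)$ for $t\le T$, whenever the bracket is at most $1/C_T$.

For $\nu=\beta=0$, (5) is local exponential stability with rate $\gamma$.

**Definition 2.** The shock is *audible* if $[g]\notin\mathbb R[u]$. It is *silent with exponent $\kappa$* if $[g]=\kappa[u]$. When $g=0$, it is *transparent* if $[u]$ is an eigenvector of both $A^-$ and $A^+$ and the range of $A^+-A^-$ lies in $\mathbb R[u]$.

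Our main results are the following.

**Theorem 1.** *Let $\gamma>0$. Suppose that the shock is audible, or silent with $\gamma<-\kappa$. Then there are $\delta,C>0$ and a finite-dimensional controller*

$$
\dot\eta=F\eta+G(Y+e),\qquad U=K\eta,\qquad \eta(0)=(U(0),0),\tag{6}
$$

*that achieves $(\delta,C,\gamma;C\nu)$ at every noise level $\nu\in[0,\delta]$.*

*If $k=1$, then $Y$ is measured at $x=L$ only, and the feedback can be chosen to act only on the scalar input at $x=L$. The inputs at $x=0$ then decay exponentially from their initial values in open loop.*

**Theorem 2.** *Suppose that the shock is silent. Let $\gamma>\max(0,-\kappa)$ and $\delta,C>0$.*

*(a) No finite-gain controller achieves $(\delta,C,\gamma;0)$, even without noise. If $g=0$, no boundary controller makes $X=0$ asymptotically stable.*

*(b) There are $c,\nu_0>0$ such that any boundary controller achieving $(\delta,C,\gamma;\beta)$ at a noise level $\nu\in(0,\nu_0]$ has $\beta\ge c\,\nu^{1/2}$. The controller may depend on $\nu$.*

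*(c) If $g=0$ and the shock is transparent, (b) holds with $\beta\ge c\,\nu^{1/3}$.*

**Theorem 3.** *Suppose that $g=0$ and the shock is not transparent. For every $\gamma>0$ and every compact interval $J\subset(0,L)$ there are $\delta,C>0$ with the following property. Let $\alpha,\nu\ge0$ satisfy $0<\alpha+\sqrt\nu\le\delta$, and use the controller of Section VI with these parameters. If $X(0)$ is admissible, $\|W(0)\|_1\le\delta$, $x_s(0)\in J$ and $|e|\le\nu$, then the closed loop has a unique global solution, and*

$$
\|X(t)\|_1\le Ce^{-\gamma t}\big(\|X(0)\|_1+\alpha\big)+C\sqrt\nu.\tag{7}
$$

Without noise, Theorem 3 gives exact exponential convergence for every small $\alpha>0$, with $\delta$ and $C$ independent of $\alpha$. By Theorem 2(a), (7) cannot hold with $\alpha=\nu=0$ for all initial states near the target.

## III. WELL-POSEDNESS OF THE SYSTEM

### A. The system on a fixed domain

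On each side, $W=0$ solves (2) whatever the motion of $x_s$. Hence (2) becomes

$$
W_t+\Gamma W_y=BW,\tag{8}
$$

where $\Gamma$ and $B$ are smooth functions of $(y,W,\xi,\dot\xi)$ with two diagonal blocks of size $n$. With $r^\pm$ the matrix of eigenvectors, the blocks of $\Gamma$ are

$$
\big((r^\pm)^{-1}Df(u)\,r^\pm-y\dot\xi I\big)/\ell^\pm .
$$

By (H1) there is a smooth matrix $R(y,W,\xi)$, equal to $I$ at $W=0$, such that $\Lambda=R\Gamma R^{-1}$ is diagonal. For some $c_0>0$, its incident entries lie in $[c_0,1/c_0]$ and its scattered entries in $[-1/c_0,-c_0]$. We put $T_0=3/c_0$.

Label the $2n$ waves by a single index. Let $\lambda_i$ and $r_i$ be their speeds and eigenvectors at $x_s^*$, and $\varsigma_i=\pm1$ their sides. Since $f(u_\pm^*)_x=g(x,u_\pm^*)$, the Rankine–Hugoniot relation has the linearization

$$
\sum_i\varsigma_i\lambda_iW_i(t,1)\,r_i+\xi[g]=\dot\xi\,[u].\tag{9}
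$$

By (H3) and the implicit function theorem, the nonlinear relation is equivalent to

$$
\dot\xi=\sigma(a(t,1),\xi),\qquad b(t,1)=\Phi(a(t,1),\xi),\tag{10}
$$

with $\sigma,\Phi$ smooth and zero at the origin. If $g=0$, then $B=0$ and $\sigma,\Phi$ do not depend on $\xi$. We write the linearization of (8), (10) as

$$
W_t+\Lambda_0(y)W_y=M(y)W,\qquad \dot\xi=\Theta a(t,1)+\kappa\xi,\qquad b(t,1)=Sa(t,1)+d\,\xi.\tag{11}
$$

Let $\mathbb V$ be the span of the scattered eigenvectors, and $\pi$ the projection onto $\mathbb V$ along $[u]$. Define $N:\mathbb V\to\mathbb V$ by $Nr_j=\lambda_jr_j$ for scattered $j$.

**Lemma 1.**

*(i) The shock is silent if and only if $d=0$. Its exponent is then the coefficient $\kappa$ in (11).*

*(ii) $\Theta_l\ne0$ for some incident wave $l$ on the right of the shock.*

*(iii) If $g=0$, the following are equivalent: the shock is transparent; $\pi A^\pm=N\pi$; $S_{ji}(\lambda_i-\lambda_j)=0$ for all incident $i$ and scattered $j$.*

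*Proof.* Applying $\pi$ to (9) gives, for incident $i$,

$$
\pi[g]=-\sum_j\varsigma_j\lambda_jd_jr_j,\qquad \varsigma_i\lambda_i\,\pi r_i=-\sum_j\varsigma_j\lambda_jS_{ji}r_j,\tag{12}
$$

with sums over scattered $j$. The first identity, together with (9) at $W=0$, proves (i).

By (9), $\Theta_l=0$ exactly when $r_l\in\mathbb V$. The basis $r_1^+,\dots,r_n^+$ cannot lie in this hyperplane, which proves (ii).

The identity $\pi A^\pm=N\pi$ means that $N\pi r_i=\lambda_i\pi r_i$ for every wave $i$. This is automatic for scattered waves. For incident waves it is, by (12), the stated condition on $S$. The identity implies $\pi A^\pm[u]=0$ and $\pi(A^+-A^-)=0$, which is transparency. Conversely, for a transparent shock the map $\pi A^+=\pi A^-$ kills $[u]$ and sends each scattered $r_j$ to $\lambda_jr_j$. It therefore equals $N\pi$. ∎

### B. Estimates along characteristics

Let $\Lambda$ be any diagonal Lipschitz matrix with the bounds above. Let $Z=(Z^a,Z^b)$ be a bounded distributional solution of $Z_t+\Lambda Z_y=h$, with $h$ bounded. The characteristic flows are bi-Lipschitz, so each $Z_i$ is Lipschitz along almost every characteristic and has traces on the lines $t=\text{const}$ and $y=\text{const}$. We shall apply this to time derivatives of Lipschitz solutions. By weak-* continuity, their traces are those obtained from the equation and from the differentiated boundary conditions.

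**Lemma 2.** *Let $M_0,r\ge0$ be constants.*

*(i) Let $\zeta(t)$ be a Lipschitz vector, and $E(t)=\sup_{s\le t}(\|Z(s)\|_0+|\zeta(s)|)$. Suppose that, almost everywhere on $[0,T]$, we have $|h|+|\dot\zeta|\le M_0E(t)+r$ and*

$$
|Z^a(t,0)|+|Z^b(t,1)|\le M_0\sup_{s\le t}\big(|Z^b(s,0)|+|Z^a(s,1)|+|\zeta(s)|\big)+r.
$$

*Then $E(T)\le C(E(0)+r)$.*

*(ii) Suppose that, almost everywhere on $[0,T_0]$,*

$$
|h_i|\le M_0|Z_i|+r,\qquad |Z^a(t,0)|\le r,\qquad |Z^b(t,1)|\le M_0|Z^a(t,1)|+r.
$$

*Then $\|Z(T_0)\|_0\le Cr$.*

*The constants depend only on $M_0$, $c_0$, $T$ and the dimensions.*

*Proof.* (i) During a time step $\epsilon<c_0$ no characteristic crosses the interval. On $[t,t+\epsilon]$, the quantities $Z^b(\cdot,0)$, $Z^a(\cdot,1)$ and $\zeta$ are therefore bounded by $CE(t)+C\epsilon(E(t+\epsilon)+r)$. The boundary inequality and a second integration along characteristics give

$$
E(t+\epsilon)\le C(E(t)+r)+C\epsilon E(t+\epsilon).
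$$

Take $C\epsilon\le1/2$ and iterate.

(ii) Gronwall's inequality along each incident characteristic gives $|Z^a|\le Cr$ for $t>1/c_0$. Along the scattered characteristics it then gives $|Z^b|\le Cr$ for $t>2/c_0$. ∎

We close the system by

$$
U=K\eta,\qquad\dot\eta=F\eta+GY+q(t),\qquad q\in L^\infty.\tag{13}
$$

This includes (6). It also includes any prescribed Lipschitz input, by taking $\eta=U$ and $q=\dot U$.

**Proposition 1.** *Fix $F,G,K$ and $T>0$. Let $X(0)$ be admissible with $a(0,0)=K\eta(0)$. If*

$$
\varepsilon=\|X(0)\|_1+|\eta(0)|+\sup|q|
$$

*is small enough, then (4), (8), (10), (13) has a unique solution on $[0,T]$, and $\|X(t)\|_1+|\eta(t)|\le C_T\varepsilon$.*

*Proof.* We use the classical iteration, cf. [18]. Take $\bar X=(\bar W,\bar\xi)$ with the given initial values and small $W^{1,\infty}$ norm $\varrho$ in $(t,y)$. Evaluate $\Gamma$ and $B$ at $(y,\bar W,\bar\xi,\sigma(\bar a(t,1),\bar\xi))$, and let $\bar R$ be the corresponding diagonalizing matrix. In (10), keep the linear terms and evaluate the quadratic remainders at $\bar X$. This gives a linear problem with continuous data at the corners.

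Apply Lemma 2(i) first to $Z=\bar RW$ and $\zeta=(\xi,\eta)$. Then apply it to $Z=\bar RW_t$, using $W_y=\Gamma^{-1}(BW-W_t)$. The boundary inequalities hold because $\bar R$ is close to $I$. We obtain

$$
\|(W,\xi,\eta)\|_{W^{1,\infty}}\le C(\varepsilon+\varrho^2).
$$

For smooth coefficients, the method of characteristics provides a Lipschitz solution. Mollifying the arguments of $\Gamma$ and $B$ and using this uniform bound provides one in general.

For $\varrho=2C\varepsilon$ and small $\varepsilon$, the map $\bar X\mapsto X$ thus preserves the ball of radius $\varrho$, which is complete for the supremum distance. The difference of two images solves a linear problem with zero initial data and forcing $O(\varepsilon\sup|\bar X_1-\bar X_2|)$. By Lemma 2(i), the map is a contraction. Finally, the difference of any two solutions, multiplied by the matrix $R$ of one of them, satisfies Lemma 2(i) with $r=E(0)=0$. ∎

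The next lemma recovers a derivative after time $T_0$, however large the coupling $M$ is.

**Lemma 3.** *Let $X$ solve (4), (8), (10) on $I=[t-T_0,t]$, with $\|X\|_1\le1$. Then*

$$
\|W(t)\|_1\le C\sup_I\big(|\dot U|+\|X\|_0+\|X\|_1^2\big).\tag{14}
$$

*For solutions of (11), this holds without the square and without smallness. If $g=0$, $U=0$ on $I$ and $\|W\|_1\le1$, then*

$$
\|W(t)\|_1\le C\sup_I\|W\|_1^2,\tag{15}
$$

*uniformly for $x_s$ in a compact subset of $(0,L)$, with $T_0$ chosen for that subset.*

*Proof.* Let $r$ be the supremum in (14). By (8) and (10), $W_t$, $\dot\xi$ and $\ddot\xi$ are $O(\sup_I\|X\|_1)$. Differentiating (8) in time gives

$$
(\partial_t+\Lambda\partial_y)(RW_t)=MW_t+O(r).
$$

Since $W_y=-\Lambda_0^{-1}W_t+O(r)$, any smooth matrix $Q(y)$ satisfies

$$
(\partial_t+\Lambda\partial_y)(QW)=(Q-\Lambda_0Q\Lambda_0^{-1})W_t+O(r).
$$

For $i\ne j$ in the same block, take $Q_{ij}=M_{ij}\Lambda_{0,j}/(\Lambda_{0,i}-\Lambda_{0,j})$, and let the other entries vanish. Then $M+Q-\Lambda_0Q\Lambda_0^{-1}$ is the diagonal part of $M$. The function $Z=RW_t+QW=W_t+O(r)$ therefore satisfies

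$$
(\partial_t+\Lambda_i\partial_y)Z_i=M_{ii}Z_i+O(r),\qquad Z^a(\cdot,0)=O(r),\qquad Z^b(\cdot,1)=SZ^a(\cdot,1)+O(r).
$$

Lemma 2(ii) bounds $Z(t)$, and hence $W_y(t)$, by $Cr$. The linear case is the same.

If $g=0$, then $B=0$ and $\dot\xi,\ddot\xi=O(\sup_I\|W\|_1)$. When $U=0$, both $RW$ and $RW_t$ satisfy Lemma 2(ii) with $r=C\sup_I\|W\|_1^2$. This proves (15). ∎

## IV. THE EXPONENTIAL STABILITY OF THE STEADY STATE IN LIPSCHITZ NORM

We prove Theorem 1. Fix $\mu>\gamma_1>\gamma$, with $\gamma_1<-\kappa$ in the silent case.

**Step 1: finitely many slow modes.** Couple (11) to the filter

$$
\dot U=-\mu U+U_1,\qquad\dot U_1=-\mu U_1+\upsilon,\tag{16}
$$

with new input $\upsilon$. If $k=1$, only the outlet component of $\upsilon$ is allowed to be nonzero.

Let $\mathcal E$ be the space of states $\mathbf X=(W,\xi,U,U_1)$ with $W$ continuous, $a(0)=U$ and $b(1)=Sa(1)+d\xi$, under the supremum norm. For $\upsilon=0$, the method of characteristics defines a $C_0$-semigroup $e^{t\mathcal A}$ on $\mathcal E$. Its generator is given by the differential equations in (11) and (16). Its domain consists of the states with $W\in C^1$ whose image lies in $\mathcal E$. The operators $\mathcal B\upsilon=(0,0,0,\upsilon)$ and $\mathcal C\mathbf X=b(0)$ are bounded.

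On the domain of $\mathcal A$, Lemma 3 gives $\|e^{T_0\mathcal A}\mathbf X\|_1\le C\|\mathbf X\|_0$. By density and the Arzelà–Ascoli theorem, $e^{T_0\mathcal A}$ is compact.

We use the spectral decomposition of eventually compact semigroups [19, Sec. V.3]. It says that the spectrum of $\mathcal A$ in $\operatorname{Re}s\ge-\gamma_1$ consists of finitely many eigenvalues, that their spectral projection $\Pi$ has finite rank, and that

$$
\|e^{t\mathcal A}(I-\Pi)\|\le Ce^{-\gamma_2t}\quad\text{for some }\gamma_2>\gamma_1.\tag{17}
$$

The projection $\Pi$ is real. Let $\mathcal A_u,\mathcal C_u$ be the restrictions of $\mathcal A,\mathcal C$ to its range, and $\mathcal B_u=\Pi\mathcal B$.

**Step 2: these modes are observable and controllable.** Let $\operatorname{Re}s\ge-\gamma_1$, and suppose that $\mathcal A\mathbf X=s\mathbf X$ and $\mathcal C\mathbf X=0$. Since $s\ne-\mu$, we have $U_1=U=0$, so $W(0)=0$. The equation $\Lambda_0W'=(M-s)W$ gives $W\equiv0$. The conditions at the shock reduce to

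$$
d\,\xi=0,\qquad(s-\kappa)\xi=0.
$$

In the audible case $d\ne0$, and in the silent case $\kappa<-\gamma_1$. Hence $\mathbf X=0$.

Next we solve $(s-\mathcal A)\mathbf X-\mathcal B\upsilon=\mathbf X'$ for an arbitrary $\mathbf X'\in\mathcal E$. Take $\xi=0$. By Lemma 1(ii), we can choose $a(1)$ so that the equation for $\xi$ holds. Put $b(1)=Sa(1)$ and integrate the equation for $W$ from $y=1$ to $y=0$. Put $U=a(0)$, and read $U_1$ and $\upsilon$ from the two filter equations. The formal image $s\mathbf X-\mathcal B\upsilon-\mathbf X'$ lies in $\mathcal E$, so $\mathbf X$ is in the domain of $\mathcal A$.

If $k=1$, first solve the inlet filter equations, in which $\upsilon$ is absent. Then integrate the left block, which is entirely incident, from $y=0$ to $y=1$. By Lemma 1(ii), the single incident value on the right can be chosen to satisfy the equation for $\xi$. The right block is then treated as before.

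Applying $\Pi$ and the Hautus test, we see that $(\mathcal A_u,\mathcal B_u)$ is controllable and $(\mathcal A_u,\mathcal C_u)$ is observable. Choose $K_u$ and $L_u$ so that $\mathcal A_u+\mathcal B_uK_u$ and $\mathcal A_u-L_u\mathcal C_u$ have their spectra in $\operatorname{Re}s<-\gamma_1$.

**Step 3: the controller.** Let $\mathcal H(t)=\mathcal Ce^{t\mathcal A}(I-\Pi)\mathcal B$. By (17), $e^{\gamma_1t}\mathcal H\in L^1(0,\infty)$. The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^1(0,\infty)$, by the substitution $x=e^{-t}$ and the Weierstrass theorem. For any $\epsilon>0$ there are thus finitely many matrices $H_j$ with

$$
\int_0^\infty e^{\gamma_1t}\Big|\mathcal H(t)-\sum_jH_je^{-(\gamma_1+j)t}\Big|\,dt\le\epsilon.
$$

Complete (16) by

$$
\begin{aligned}
\dot{\hat X}&=\mathcal A_u\hat X+\mathcal B_u\upsilon+L_u\Big(Y+e-\mathcal C_u\hat X-\sum_jH_j\zeta_j\Big),\\
\dot\zeta_j&=-(\gamma_1+j)\zeta_j+\upsilon,\qquad\upsilon=K_u\hat X.
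\end{aligned}\tag{18}
$$

This has the form (6), with $\eta=(U,U_1,\hat X,(\zeta_j))$.

Consider the linear closed loop with $e=0$. Put $\tilde X=\Pi\mathbf X-\hat X$ and $\Delta=\mathcal C(I-\Pi)\mathbf X-\sum_jH_j\zeta_j$. Then

$$
\dot{\tilde X}=(\mathcal A_u-L_u\mathcal C_u)\tilde X-L_u\Delta,\qquad
\dot{\hat X}=(\mathcal A_u+\mathcal B_uK_u)\hat X+L_u(\mathcal C_u\tilde X+\Delta).
$$

Write $|\phi|_T=\sup_{t\le T}e^{\gamma_1t}|\phi(t)|$, and let $\varepsilon_0$ be the supremum norm of the initial closed-loop state. These equations and the variation of constants formula give

$$
|\tilde X|_T+|\hat X|_T+|\upsilon|_T\le C_*(\varepsilon_0+|\Delta|_T),\qquad|\Delta|_T\le C_\epsilon\varepsilon_0+\epsilon|\upsilon|_T,
$$

where $C_*$ is independent of $\epsilon$ and $T$. Take $\epsilon=1/(2C_*)$. Then $\tilde X$, $\hat X$ and $\upsilon$ are $O(\varepsilon_0e^{-\gamma_1t})$. By (17) and (18), so are $(I-\Pi)\mathbf X$ and the $\zeta_j$.

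The closed-loop semigroup $\mathcal T(t)$ therefore decays at rate $\gamma_1$. Fix $T_1\ge T_0$ with $\|\mathcal T(T_1)\|\le\frac12e^{-\gamma T_1}$.

**Step 4: the nonlinear system.** Now let $\mathbf X=(W,\xi,\eta)$ solve the nonlinear closed loop on $[0,T]$, with $\|\mathbf X\|_1\le\delta_1$. The norms include $|\eta|$. Put

$$
w(t)=e^{-\gamma t}\|\mathbf X(0)\|_1+\nu,\qquad N_j=\sup_{t\le T}\|\mathbf X(t)\|_j/w(t).
$$

We may assume $w>0$, since otherwise the solution is zero. For $t\le T_1$, Proposition 1 gives $\|\mathbf X(t)\|_1\le Cw(t)$.

Let $t\ge T_1$. On $[t-T_1,t]$, $\mathbf X$ solves the linear closed loop with errors $O(\|\mathbf X\|_1^2+\nu)$ in the equations and boundary conditions. At time $t-T_1$, subtract $y\,(b(1)-Sa(1)-d\xi)$ from $b$. This quadratic correction gives a state on which $\mathcal T$ acts. Comparing the two evolutions by Lemma 2(i), we obtain

$$
\|\mathbf X(t)\|_0\le\tfrac12e^{-\gamma T_1}\|\mathbf X(t-T_1)\|_0+C\Big(\nu+\sup_{[t-T_1,t]}\|\mathbf X\|_1^2\Big).
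$$

Since $w(t-T_1)\le e^{\gamma T_1}w(t)$, this inequality and (14) give

$$
N_0\le\tfrac12N_0+C(1+\delta_1N_1),\qquad N_1\le C(1+N_0+\delta_1N_1).
$$

For small $\delta_1$ it follows that $N_1\le C'$, independently of $T$.

Finally, take the initial state and $\nu$ so small that Proposition 1 continues any admissible state of norm at most $C'w(0)$ for one unit of time within the ball of radius $\delta_1$. By induction the solution is global, and $\|\mathbf X(t)\|_1\le C'w(t)$. This proves Theorem 1. ∎

## V. THE OBSTRUCTION FOR SILENT SHOCKS

We prove Theorem 2. Since $d=0$, the linear system (11) has the solution $W=0$, $\xi=he^{\kappa t}$, with zero input and output. For small $h>0$, consider the admissible state

$$
X^h(0):\qquad a=0,\quad b(y)=y\,\Phi(0,h)=O(h^2),\quad\xi=h.
$$

Its norm is at most $2h$. With $C$ as in the theorem, fix $T$ such that $2Ce^{-\gamma T}\le\frac14e^{\kappa T}$. The constants below may depend on $T$.

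**Proof of (a).** Suppose that a finite-gain controller achieves $(\delta,C,\gamma;0)$. The solution $X^h$ is then $O(h)$ in $\|\cdot\|_1$. The difference $X^h-(0,he^{\kappa t})$ solves (11) with initial data and errors $O(h^2)$, and $|U(t)|\le C_T\sup_{[0,t]}|Y|$. Lemma 2(i) gives $\xi^h(T)=he^{\kappa T}+O(h^2)$. But (5) gives $|\xi^h(T)|\le\frac14he^{\kappa T}$, a contradiction for small $h$.

Now let $g=0$. Stability forces the noiseless solution starting from $0$ to remain at $0$. So the controller answers $U(0)=0$, $Y\equiv0$ with $U\equiv0$. Every translate $X=(0,h)$ is then a stationary closed-loop solution, and $0$ is not attractive.

**Proof of (b).** Let $h$ be small and suppose that $\beta\le h$. Let $X^0$ be the closed-loop solution starting from $0$ with $e=0$. By (5), $\|X^0\|_1\le h$, so its input $U$ is $O(h)$ in $W^{1,\infty}$.

Let $X^h$ be the solution starting from $X^h(0)$ with this *same input*. By Proposition 1, it exists on $[0,T]$ and is $O(h)$. Lemma 2(i), applied to $X^h-X^0-(0,he^{\kappa t})$, gives

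$$
|Y^h-Y^0|\le C'h^2,\qquad\xi^h-\xi^0=he^{\kappa t}+O(h^2)\quad\text{on }[0,T],\tag{19}
$$

with constants independent of the controller.

Choose $h=(\nu/C')^{1/2}$. Then $e=Y^0-Y^h$ is an allowed noise. With this noise, the controller receives from $X^h$ the same signal that it received from $X^0$. Hence $X^h$ is a closed-loop solution on $[0,T]$, and (5) yields

$$
he^{\kappa T}-O(h^2)\le|\xi^h(T)|+|\xi^0(T)|\le\tfrac14he^{\kappa T}+2\beta.
$$

For small $\nu$, either $\beta>h$ or $\beta\ge\frac14he^{\kappa T}$. This proves (b).

**Proof of (c).** It suffices to improve the first bound in (19) to $O(h^3)$, and then repeat the argument with $h$ of order $\nu^{1/3}$.

We use the physical solutions $u^0$ and $u^h$. Away from their shocks, their first derivatives are $O(h)$, as are the shock speeds. By (19), the strip $x_s^0(t)<x<x_s^h(t)$ has width between $h/2$ and $2h$.

Outside the strip, let $D=u^h-u^0$. Let $D_i$ be its components in the eigenbasis of the corresponding side, and $\bar D=\sup|D|$ for $t\le T$. We have

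$$
D_t+Df(u^h)D_x=O(h\bar D).
$$

Multiplying by the left eigenvectors of $Df(u^h)$ shows that each $D_i$ changes by $O(h\bar D)$ along its characteristic. The initial values of $D$ and its incident boundary values vanish. So all incident components are $O(h\bar D)$.

For states $u_\pm$ near $u_\pm^*$, define

$$
\Psi(u_-,u_+)=\pi\big(f(u_+)-f(u_-)-\tilde\sigma\,(u_+-u_-)\big),\qquad
\tilde\sigma=\frac{[u]\cdot(f(u_+)-f(u_-))}{[u]\cdot(u_+-u_-)}.
$$

This smooth function vanishes on pairs satisfying the Rankine–Hugoniot relation. By Lemma 1(iii), its differential at the steady pair is

$$
(w_-,w_+)\mapsto\pi A^+w_+-\pi A^-w_-=N\pi(w_+-w_-).
$$

Inside the strip, $u^h$ is near $u_-^*$ and $u^0$ is near $u_+^*$. So $\psi=\Psi(u^h,u^0)$ is defined there, and it vanishes at $t=0$. Using $N\pi=\pi A^\pm$ again,

$$
\psi_t+N\psi_x=N\pi\big((u^0_t+A^+u^0_x)-(u^h_t+A^-u^h_x)\big)+O(h^2)=O(h^2).
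$$

On each edge of the strip, the jump relation of the solution whose shock lies there gives $\psi=-N\pi D+O(h\bar D)$, where $D$ is the outer trace. Thus, on each edge,

$$
\psi=-\sum_j\lambda_jD_jr_j+O(h\bar D),
$$

with the sum over the scattered waves *of that side only*.

Let $j$ be a scattered wave on the left. Then $\psi_j=O(h\bar D)$ on the right edge. This component travels at speed $\lambda_j<0$ and crosses the strip in time $O(h)$. Hence $D_j=O(h\bar D+h^3)$ on the left edge. The scattered waves on the right are treated symmetrically.

Following the scattered characteristics outwards gives $\bar D\le C''(h\bar D+h^3)$. Therefore $\bar D=O(h^3)$, and in particular $Y^h-Y^0=O(h^3)$. ∎

## VI. ECHO FEEDBACK FOR CONSERVATION LAWS

We prove Theorem 3. Fix a compact interval $J'\subset(0,L)$ whose interior contains $J\cup\{x_s^*\}$. All constants, including $T_0$, are chosen uniformly for $x_s\in J'$. Put $T=9T_0$.

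### A. Three estimates

Every translate of the shock is steady. Apply Proposition 1 at the translate located at $x_s(t_0)$. For small data and $t_0\le t\le t_0+T$, it gives existence, uniqueness and

$$
\|W(t)\|_1+|\xi(t)-\xi(t_0)|\le C\big(\|W(t_0)\|_1+\|U\|_{W^{1,\infty}(t_0,t)}\big).\tag{20}
$$

Since $(\partial_t+\Lambda\partial_y)(RW)=O(|W|)$ pointwise and $\Phi(a)=O(|a|)$, Lemma 2(i) gives

$$
\|W(t)\|_0\le C\Big(\|W(t_0)\|_0+\sup_{[t_0,t]}|U|\Big).\tag{21}
$$

If $U(t_0)=0$, let $W^{\rm lin}$ solve the transport equations with constant speeds $\lambda_i/\ell_i(t_0)$, where $\ell_i=\ell^\pm$ according to the side. Give it zero data at $t_0$, the input $U$ and the condition $b(t,1)=Sa(t,1)$. The matrix $\Gamma$ differs from this constant matrix by $O(\sup\|W\|_0)$. Hence Lemma 2(i) gives

$$
\|W(t)-W^{\rm lin}(t)\|_0\le C\Big(\|W(t_0)\|_0+\sup_{[t_0,t]}\|W\|_0\,\sup_{[t_0,t]}\|W\|_1\Big).\tag{22}
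$$

### B. The controller

By Lemma 1, choose waves $i,j,l$ with $S_{ji}\ne0$, $\lambda_i\ne\lambda_j$ and $\Theta_l\ne0$. In $W^{\rm lin}$, a pulse in $U_i$ reappears in $Y_j$, multiplied by $S_{ji}$, after the delay

$$
\frac{\ell_i}{\lambda_i}-\frac{\ell_j}{\lambda_j}=\theta_0+\theta_1\xi(t_0)\in(0,T_0),\qquad\theta_1=\frac1{\lambda_i}-\frac1{\lambda_j}\ne0.\tag{23}
$$

Let $\varphi$ be the symmetric hat function with support $[0,T_0]$ and integral $1$. Let $\operatorname{sat}$ be the projection onto $[-\delta_*,\delta_*]$, with $\delta_*$ fixed below. Put

$$
\alpha_m=\sqrt\nu+\alpha e^{-\gamma mT}>0,\qquad m=0,1,\dots
$$

On the cycle $[mT,(m+1)T]$, with time counted from its start, the controller does the following.

1. **Listen.** On $[0,5T_0]$, apply $U(t)=U(0)\max(1-t/T_0,0)$. Record $\bar Y=\sup_{[3T_0,5T_0]}|Y+e|$.

2. **Probe.** On $[5T_0,7T_0]$, apply $U_i(t)=P\varphi(t-5T_0)$, where $P=\alpha_m+\bar Y^{1/2}$, and set the other inputs to zero. Compute
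$$
\hat\xi=\frac1{\theta_1}\left(\frac1{PS_{ji}}\int_0^{2T_0}t\,(Y+e)_j(5T_0+t)\,dt-\frac{T_0}2-\theta_0\right).\tag{24}
$$

3. **Push.** On $[7T_0,9T_0]$, apply $U_l(t)=-s\,\varphi(t-7T_0)/\Theta_l$, where $s=\operatorname{sat}\hat\xi$, and set the other inputs to zero.

The input is Lipschitz, and in each stage it is fixed by earlier measurements. Existence and uniqueness therefore follow from (20), as long as the data stay small and $x_s\in J'$.

### C. One cycle

Let $\omega=\|W(0)\|_1$ and $\chi=\alpha_m+\omega^2$, and suppose that $\omega,\alpha_m\le\delta_*$. The constants below do not depend on the small number $\delta_*$.

*Listening.* By (20), $\|W\|_1\le C\omega$ on $[0,5T_0]$. Also, $\tilde\xi:=\xi(5T_0)$ satisfies $|\tilde\xi-\xi(0)|\le C_1\omega$ for some $C_1\ge1$. Two applications of (15) give $\|W\|_1\le C\omega^4$ on $[3T_0,5T_0]$. Therefore

$$
\bar Y\le C\omega^4+\nu,\qquad P\le C\chi,\qquad\bar Y+\nu\le P^2.
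$$

We also bound $W$ by what has been heard. Let $E(y)$ be the supremum of $|RW(t,y)|$ over $|t-4T_0|\le(1-y)/c_0$. Characteristics followed towards $y=0$ remain in this triangle, so

$$
E(y)\le CE(0)+C\int_0^yE(y')\,dy'.
$$

On the base of the triangle $U=0$, so $E(0)\le C(\bar Y+\nu)$. Gronwall's inequality gives $\|W(4T_0)\|_0\le CP^2$, and then (21) gives $\|W(5T_0)\|_0\le CP^2$.

*Probing.* By (20) and (21), $\|W\|_1\le C\chi$ and $\|W\|_0\le CP$ on $[5T_0,7T_0]$. By (22), (23) and $\nu\le P^2$,

$$
(Y+e)_j(5T_0+t)=PS_{ji}\,\varphi(t-\theta_0-\theta_1\tilde\xi)+O(P\chi),\qquad0\le t\le2T_0.
$$

The delayed pulse is supported in $[0,2T_0]$ and has first moment $T_0/2+\theta_0+\theta_1\tilde\xi$. So (24) gives $\hat\xi=\tilde\xi+O(\chi)$, and $s=\operatorname{sat}\tilde\xi+O(\chi)$. By (20), $\xi(7T_0)=\tilde\xi+O(\chi)$.

*Pushing.* On $[7T_0,9T_0]$ we have $\|W\|_1\le C(\chi+|s|)$. The whole linear pulse reaches the shock during this stage, so $\int\Theta a^{\rm lin}(t,1)\,dt=-s$. By (10) and (22),

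$$
\xi(T)=\tilde\xi-s+O(\chi+s^2).
$$

Since $U=0$ on $[8T_0,9T_0]$, (15) gives $\|W(T)\|_1\le C(\chi+|s|)^2$.

### D. Iteration

Return to absolute time, and put

$$
\omega_m=\|W(mT)\|_1,\qquad\varepsilon_m=|\xi(mT)|+C_1\omega_m,\qquad\underline\varepsilon_m=\min(\varepsilon_m,\delta_*).
$$

In cycle $m$ we have $|\tilde\xi|\le\varepsilon_m$. Hence $|\tilde\xi-\operatorname{sat}\tilde\xi|\le\varepsilon_m-\underline\varepsilon_m$ and $|s|\le\underline\varepsilon_m+C\chi$. If $\omega_m\le\delta_*$, then also $\omega_m\le\underline\varepsilon_m$. The estimates for one cycle give

$$
\varepsilon_{m+1}\le\varepsilon_m-\underline\varepsilon_m+C_2(\alpha_m+\underline\varepsilon_m^2),\qquad
\omega_{m+1}\le C_2(\alpha_m+\underline\varepsilon_m^2).\tag{25}
$$

Choose $\delta_*<1$ small, with $4C_2\delta_*\le e^{-\gamma T}$, and take $\delta=\delta_*^2$. By induction,

$$
\omega_m\le\delta_*,\qquad\varepsilon_{m+1}\le\max(\varepsilon_m-\delta_*/2,\ \delta_*/2).
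$$

The shock moves by $O(\delta_*)$ within a cycle. It can therefore cross $x_s^*$ only once $\varepsilon_m=O(\delta_*)$, and this bound then persists. So it stays within $O(\delta_*)$ of the segment joining $x_s(0)$ to $x_s^*$. For small $\delta_*$ it remains in $J'$, which justifies the induction.

Let $m_0$ be the first index with $\varepsilon_{m_0}\le\delta_*$. It is bounded in terms of $L$ and $\delta_*$, and $\varepsilon_m\le\varepsilon_0$ for $m\le m_0$. For $m\ge m_0$, (25) gives

$$
\varepsilon_{m+1}\le\tfrac14e^{-\gamma T}\varepsilon_m+C_2\alpha_m.
$$

Summing, we obtain $\varepsilon_m\le Ce^{-\gamma mT}(\varepsilon_0+\alpha)+C\sqrt\nu$ for all $m$. During cycle $m$, $\|X\|_1\le C(\varepsilon_m+\alpha_m)$. This proves (7) and Theorem 3. ∎

## VII. APPLICATIONS

In each example we take a steady flow with positive velocity that is supercritical on all of $[0,x_s^*]$ and subcritical on all of $[x_s^*,L]$. Thus (H1) and (H2) hold with $k=1$.

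**Traffic with relaxation.** For (1) with $p,V$ smooth and $p'>0$, the speeds are $v-\rho p'$ and $v$. With $w=z/\rho$, the eigenvectors are $(1,w)$ and $(1,w+\rho p')$. Both $\rho v$ and $w$ are continuous across a steady shock. Hence

$$
[u]=[\rho]\,(1,w),\qquad[g]=\big(0,\ [\rho V(\rho)]/\tau\big),
$$

and (H3) holds. Let $\rho_f$ and $\rho_c$ be the free and congested densities at the shock. For $\tau<\infty$, the jam is audible exactly when

$$
\rho_fV(\rho_f)\ne\rho_cV(\rho_c).
$$

If the arriving traffic is in equilibrium, $v_f=V(\rho_f)$, then $[\rho V]=\rho_c[V+p]$. This is nonzero under the strict subcharacteristic inequality $V'+p'>0$. Theorem 1 then gives every decay rate with one scalar sensor and one scalar actuator, both at the outlet.

**The homogeneous ARZ model.** In the setting of [6], with smooth pressure, the shock is silent and $\kappa=0$. The vector $[u]$ is an eigenvector of both $A^\pm$. Transparency would force the remaining eigenvalues $v_f$ and $v_c$ to coincide, which is impossible because $\rho_fv_f=\rho_cv_c>0$. So Theorem 3 applies, and $\sqrt\nu$ is the optimal order of the error.

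The incident wave of speed $v_f$ has $\pi r_i\ne0$, so by (12) it can serve as the probe. The delay (23) is then

$$
\frac{x_s}{v_f}+\frac{L-x_s}{v_c}.
$$

In other words, the controller marks a platoon by a small change of $w$ and reads the length of the jam from its travel time.

**Hydraulic jumps.** For depth $H$ and discharge $Q$, the Saint-Venant equations have

$$
f=\big(Q,\ Q^2/H+g_0H^2/2\big),\qquad g=\big(0,\ g_0S_bH-C_fQ^2/H^2\big).
$$

Here $g_0$ is gravity, $S_b\ge0$ the slope and $C_f\ge0$ the friction coefficient. We have $[u]=([H],0)$ with $[H]>0$, and $r_2^+=(1,\lambda_2^+)$, so (H3) holds.

The second component of $[g]$ is $g_0S_b[H]-C_fQ^2[H^{-2}]$. It is positive as soon as there is slope or friction, and the jump is then audible. Otherwise $g=0$. In that case the first component of $A^\pm[u]$ is $[Q]=0$, so $[u]$ is not an eigenvector of the invertible matrices $A^\pm$, and Theorem 3 applies.

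**Nozzles.** For the quasi-one-dimensional Euler equations of a polytropic gas, (H3) holds [17]. With cross-section $\Sigma(x)$ and unknowns $(\rho,\rho v,E)$,

$$
[u]=([\rho],0,[E]),\qquad[g]=-\frac{\Sigma'}{\Sigma}\,\big(0,\ \rho v[v],\ 0\big).
$$

The shock is audible exactly when $\Sigma'(x_s^*)\ne0$. In converging as well as diverging sections, it can be stabilized at any rate by one input and two measurements at the exit. In a straight duct, the argument used for hydraulic jumps shows that Theorem 3 applies.

## VIII. CONCLUSIONS

Under (H1)–(H3), finite-gain feedback from the boundary stabilizes a steady shock locally at every rate if and only if $[g]\notin\mathbb R[u]$. For conservation laws this condition always fails. Echo feedback then restores exponential convergence for every non-transparent shock, with the best possible order of sensitivity to noise.

The results concern piecewise Lipschitz solutions with a single shock. They do not cover the borderline rate $\gamma=-\kappa$. For silent shocks with a nonzero source and $\gamma>-\kappa$, and for transparent shocks, we have proved only lower bounds on the error.
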